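# Optimal Current Sharing in Parallel Buck Converters with Saturated Duty Cycles and Bounded Parameter Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the averaged model of buck converters feeding a common load. Kreiss et al. made the regulated and optimally shared steady state globally asymptotically stable for an unknown resistor. Their theorem needs known inductances and source voltages, zero series resistances, unbounded duty cycles and two growth conditions on the cost. We remove these four restrictions together for two classes of costs. The first consists of separable, strictly convex, superlinear costs, with any load current strictly inside the deliverable range. The second consists of costs whose optimal locus is a deliverable curve of locally finite length. The gains are explicit. They use only upper bounds on the inductances and resistances and, for each source voltage, an interval lying above the reference. They are valid for every capacitance and every static load that is passive about the reference. For known lossless converters, a second controller covers every cost satisfying the convexity assumption of Kreiss et al., and keeps their decoupling under the input constraints. Finally, already for one converter, the inductance bound cannot be dropped if a Hurwitz linearization is required.

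## I. Introduction

When several converters supply one bus, the load fixes only the sum of their currents. The remaining freedom can be used to minimize a cost such as the power losses. The controller must then regulate the voltage and reach an optimal current distribution that depends on an unknown load.

Trégouët and Delpoux [2] separated these two tasks by a change of coordinates. Kreiss, Trégouët, Eberard, Delpoux, Gauthier and Lin-Shi [1] related this separation to Casimir functions. Their main result [1, Theorem 2] is a controller that makes the optimum globally asymptotically stable (GAS) for every resistive load. The cost is assumed strictly convex in the distribution variables, and must satisfy two growth conditions, called F1 and F2 there.

That controller uses the exact inductances and source voltages. Small errors on the inductors are discussed in [1, Section V], where it is noted that optimality may be lost. Duty-cycle constraints and large series resistances are left open in the conclusion of [1]. These two difficulties interact: resistances destroy the Casimir functions, and together with saturation they impose current limits that the controller does not know.

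The contributions are as follows.

1) For known lossless converters with source voltages above the reference, Theorem 1 reaches the conclusion of [1, Theorem 2] without F1 and F2, with duty cycles in $[0,1]$, and with the decoupling of [1] intact.

2) Theorem 2, the main result, treats saturation and parameter uncertainty together. One Lipschitz controller achieves exact regulation, exact optimality and global stability over arbitrarily wide known parameter ranges (Assumption 3), for every capacitance and every static load passive about the reference. For separable, strictly convex, superlinear costs, it covers every load current strictly inside the deliverable range, even when the unknown limits are active at the optimum. Other costs are covered if their optimal locus is a deliverable curve of locally finite length.

3) Proposition 2 shows that, for one converter with uncertain source and load, no finite-dimensional controller gives regulation with a unique equilibrium and a Hurwitz linearization for all inductances and capacitances.

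Section II states the problem and reviews related work. Section III introduces the coordinates used in the analysis. Section IV gives the two designs, and Section V discusses robustness.

*Notation:* $\mathbf 1$ is the vector of ones, $\Pi_{\mathcal I}$ is the projection onto a closed interval $\mathcal I$, and $\operatorname{sat}:=\Pi_{[0,1]}$. Sums of intervals are Minkowski sums. Relations involving derivatives of locally Lipschitz signals hold for almost every time.

## II. Problem statement

The averaged model of $m$ synchronous buck converters sharing a capacitor is

$$
L_k\frac{di_k}{dt}=E_kd_k-r_ki_k-v,\qquad C\dot v=I-\ell(v),\qquad I:=\sum_{k=1}^m i_k . \tag{1}
$$

Here $L_k,C>0$, $r_k\ge0$ and $d_k\in[0,1]$. The currents $i_k$ and the voltage $v$ are measured. The reference satisfies $0<v_r<\min_kE_k$. The model of [1] has $r=0$, $\ell(v)=v/R$ and no constraint on $d$.

**Assumption 1.** The unknown load characteristic $\ell:\mathbb R\to\mathbb R$ is locally Lipschitz and passive about the reference:
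$$(v-v_r)(\ell(v)-I^\star)\ge0\quad\text{for all }v,\qquad I^\star:=\ell(v_r).$$

This includes resistors, current sinks and the open circuit. It excludes pure constant power loads.

At a steady state with $v=v_r$, converter $k$ can deliver exactly the currents in
$$\mathcal I_k:=\{s\in\mathbb R:\ 0\le v_r+r_ks\le E_k\}.$$
This interval is $\mathbb R$ if $r_k=0$, and is unknown in general.

**Problem 1.** Given a cost $J$, let
$$
i^\star:=\operatorname{argmin}\{J(i):\ \mathbf 1^\top i=I^\star,\ i_k\in\mathcal I_k\ \text{for all }k\}. \tag{2}
$$
Design a dynamic feedback with values in $[0,1]^m$ such that the closed-loop equilibria form a compact GAS set on which $(i,v)=(i^\star,v_r)$.

This set will be a single point, except in a degenerate case where the controller state is not unique. The cost is written in terms of currents, which for known inductances is equivalent to the flux formulation of [1].

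For known converters, optimal sharing with an unknown load is treated in [2], [3]. Under input constraints, [4] obtains a one-way decoupling, and [5] uses constrained control allocation. For loads with a constant power part, [6] proves local stability. The closest result for uncertain converters is the adaptive design of Bahrami [7]. It allows unknown circuit parameters and constant power loads, but the sharing ratios are fixed and the duty cycles are unconstrained.

In microgrids, [8] achieves optimal dispatch with converters modelled as controllable voltage sources. The scheme of [9] bounds these voltages and obtains approximate proportional sharing under a time-scale separation. Among general methods, projected integral control [10] regulates a passive output, which the bus voltage is not. The feedback optimization result of [11] uses the steady-state sensitivity of the plant and a condition involving its stability constants. To our knowledge, exact optimal sharing with global stability has not been proved for (1) under both saturation and parameter uncertainty.

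## III. Change of coordinates

### A. Separation from the bus voltage

Both controllers contain the integrator $\dot\xi=v_r-v$. The derivative of $\xi-L_ki_k$ does not involve the bus voltage. This observation underlies integral action on non-passive outputs [13], [14], and [1, Proposition 3]. We need a nonlinear version adapted to a curve of steady states $i=\hat h(\xi)$.

**Lemma 1.** Let $\hat h:\mathbb R\to\mathbb R$ be $\kappa$-Lipschitz, let $L>0$ with $L\kappa<1$, and consider
$$L\frac{di}{dt}=F+v_r-v,\qquad\dot\xi=v_r-v,$$
where $F$ and $v$ are continuous signals. Define $\zeta$ and $q$ by
$$
\zeta-L\hat h(\zeta)=\xi-Li,\qquad q:=i-\hat h(\zeta). \tag{3}
$$
Then $\xi-\zeta=Lq$, and $(\xi,i)\mapsto(\xi,q)$ is a bi-Lipschitz bijection. For some $c_1(t)\in[-\kappa,\kappa]$,
$$
\frac{d}{dt}\hat h(\zeta)=c_1\dot\zeta,\qquad \dot\zeta=-\frac{F}{1-Lc_1}. \tag{4}
$$
Moreover, the function
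$$P:=\frac L2q^2-\int_\zeta^\xi\big(\hat h(s)-\hat h(\zeta)\big)\,ds$$
vanishes at $q=0$ and satisfies
$$
P\ge\frac L2(1-L\kappa)q^2,\qquad \dot P=qF+\big(i-\hat h(\xi)\big)(v_r-v). \tag{5}
$$

*Proof.* The difference quotients of $\zeta\mapsto\zeta-L\hat h(\zeta)$ lie in $[1-L\kappa,1+L\kappa]$. Hence (3) defines $\zeta$ as a Lipschitz function of $\xi-Li$. The inverse change of coordinates is $\zeta=\xi-Lq$, $i=q+\hat h(\zeta)$.

The first relation in (4) follows from the Lipschitz bound, and the second from $\frac d{dt}(\xi-Li)=-F$.

The integral in $P$ is at most $\kappa(Lq)^2/2$ in absolute value, which gives the lower bound. Finally, $L\dot q=F+\dot\xi-Lc_1\dot\zeta$, so
$$\dot P=q(F+\dot\xi-Lc_1\dot\zeta)-\big(\hat h(\xi)-\hat h(\zeta)\big)\dot\xi+(\xi-\zeta)c_1\dot\zeta .$$
The terms in $c_1$ cancel because $\xi-\zeta=Lq$. ∎

### B. Circuit interpretation

An impulse of bus voltage shifts the integrator and the flux $Li$ by the same amount. Exactly one such shift brings the converter onto the curve, and it ends at $(\zeta,\hat h(\zeta))$. Thus $q$ is the current error measured along the direction in which the bus acts. These coordinates depend on the circuit parameters, but the controllers never compute them.

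### C. Reformulation of Problem 1

Let $o(I)$ denote the minimizer of $J$ subject to $\mathbf 1^\top i=I$, ignoring the intervals $\mathcal I_k$. This *optimal locus* depends on the cost alone.

**Assumption 2.** One of the following holds.

- **(S)** $J(i)=\sum_kJ_k(i_k)$. Each $J_k$ is continuous and strictly convex on its domain, a nondegenerate closed interval $\mathcal A_k$. If $\mathcal A_k$ is unbounded, then $J_k(s)/|s|\to\infty$ as $|s|\to\infty$. The current $I^\star$ is interior to $\sum_k(\mathcal A_k\cap\mathcal I_k)$.
- **(G)** On a known open interval $\mathcal T$ containing $I^\star$, the minimizer $o(I)$ exists and is unique. The curve $o$ is continuous, has locally finite length, and lies in $\prod_k\mathcal I_k$.

In (S), the intervals $\mathcal A_k$ can encode steady-state current ratings, and the cost need not be differentiable. The condition on $I^\star$ is sharp up to the endpoints, since (2) is infeasible outside that sum of intervals.

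In (G), the inclusion is automatic when $r=0$. The other conditions on $o$ hold, by the implicit function theorem, if $J$ is $C^2$ and its restriction to each hyperplane $\mathbf 1^\top i=I\in\mathcal T$ has a minimum and a positive definite Hessian.

For a map $h:\mathbb R\to\mathbb R^m$, put
$$\hat h_k:=\Pi_{\mathcal I_k}\circ h_k,\qquad \hat H:=\sum_k\hat h_k,\qquad \mathcal Z:=\{\xi:\hat H(\xi)=I^\star\}.$$

**Lemma 2.** Let Assumption 2 hold and let $\kappa>0$. There is a map $h$ with $\kappa$-Lipschitz entries, constructed from $\kappa$, $J$ and (in case (G)) $\mathcal T$ only, such that:

(i) $\hat H$ is nondecreasing and takes values on both sides of $I^\star$, so that $\mathcal Z$ is a nonempty compact interval;

(ii) $\hat h(\xi)=i^\star$ for every $\xi\in\mathcal Z$.

The set $\mathcal Z$ is a point in case (G). In case (S), it is a point if some $i_k^\star$ is interior to $\mathcal A_k\cap\mathcal I_k$ and $J_k$ is differentiable there.

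*Proof.* In case (G), let $h$ run along $o$ at constant speed $\kappa$, in the direction of increasing $I$. At an end of finite length, extend $h$ by its limit. Then $\hat h=h$. The map $\hat H$ increases strictly through $\mathcal T$ and is constant on the extensions. Since $i^\star=o(I^\star)$, all claims follow.

In case (S), we use the classical equalization of marginal costs. Let
$$j_k(\omega):=\operatorname{argmin}_{s\in\mathcal A_k}\big(J_k(s)-\omega s\big).$$
This function is continuous and nondecreasing, and tends to the ends of $\mathcal A_k$ as $\omega\to\pm\infty$. Also $j(\omega)=o(\mathbf 1^\top j(\omega))$. Hence $o(I)$ has the form $j(\omega)$ for every $I$ interior to $\mathcal A:=\sum_k\mathcal A_k$. At a finite end of $\mathcal A$, each $o_k$ equals the corresponding end of $\mathcal A_k$.

The entries of $o$ are therefore nondecreasing on $\mathcal A$. As they sum to $I$, they are 1-Lipschitz. Set
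$$
h(\xi):=o\big(\Pi_{\mathcal A}(\kappa\xi)\big). \tag{6}
$$
Each $\hat h_k$ is nondecreasing and tends to the ends of $\mathcal A_k\cap\mathcal I_k$. This proves (i).

If $\xi\in\mathcal Z$, then $\kappa\xi$ is interior to $\mathcal A$, because $\hat H$ takes an extreme value otherwise. So $h(\xi)=j(\omega)$ for some $\omega$. By convexity in one variable, $\hat h_k(\xi)$ is the unique minimizer of $J_k(s)-\omega s$ on $\mathcal A_k\cap\mathcal I_k$. Summing over $k$ and using $\hat H(\xi)=I^\star$ proves (ii).

Under the last hypothesis of the lemma, $\omega=J_k'(i_k^\star)$, which determines $\kappa\xi=\mathbf 1^\top j(\omega)$. ∎

It remains to steer $v$ to $v_r$, $\xi$ to $\mathcal Z$ and $i$ to $\hat h(\xi)$, knowing $h$ but not $\hat h$.

## IV. Control design

### A. Control design with known lossless converters

Suppose that $m\ge2$, $r=0$, and $L$, $E$ are known. We recall the decomposition of [1, Lemma 1], up to scaling. Let $\Gamma\in\mathbb R^{m\times(m-1)}$ have full rank with $\Gamma^\top\mathbf 1=0$, and put
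$$\Lambda:=\operatorname{diag}\{L\},\qquad\Gamma^+:=\Lambda\Gamma(\Gamma^\top\Lambda\Gamma)^{-1},\qquad L_{\rm eq}^{-1}:=\sum_kL_k^{-1}.$$
With the Casimir variables $\mathcal C:=\Gamma^\top\Lambda i$ and the input $\operatorname{diag}\{E\}d=\mu\mathbf 1+\Gamma^+\lambda$, model (1) becomes
$$
\dot{\mathcal C}=\lambda,\qquad L_{\rm eq}\dot I=\mu-v,\qquad C\dot v=I-\ell(v). \tag{7}
$$

Write $J_z(\mathcal C,I)$ for the cost in these coordinates. Choose $b>0$, $0<\kappa<1/L_{\rm eq}$ and $0<2\varepsilon\le\min\{v_r,\min_kE_k-v_r\}$. Consider
$$
\dot\xi=v_r-v,\qquad \mu=v_r+\varepsilon\tanh\big(b(\kappa\xi-I)\big),\qquad
\lambda=-\frac{\varepsilon}{\|\Gamma^+\|}\,\frac{\nabla_{\mathcal C}J_z}{1+\|\nabla_{\mathcal C}J_z\|}. \tag{8}
$$

**Theorem 1.** Let Assumption 1 hold with $I^\star>0$. As in [1, Assumption 1], suppose that $J_z$ is $C^1$ and that $J_z(\cdot,I)$ is strictly convex and has a minimum for every $I>0$. Then (8) solves Problem 1 for known lossless converters, with a unique equilibrium. The trajectory of $(I,v,\xi)$ is independent of $\mathcal C$ and of the cost. It acts on $\mathcal C$ only through the argument $I$ of the cost.

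*Proof.* We have $|E_kd_k-v_r|<2\varepsilon$, so $d\in[0,1]^m$. The decoupling statements are read from (7) and (8).

Apply Lemma 1 to the current $I$, with $L=L_{\rm eq}$, $\hat h(\xi)=\kappa\xi$ and $F=\mu-v_r$. Since $\kappa\xi-I=-(1-\kappa L_{\rm eq})q$, we have $qF<0$ for $q\ne0$. The function
$$V=\frac C2(v-v_r)^2+\frac{(\kappa\xi-I^\star)^2}{2\kappa}+P$$
is positive definite and radially unbounded, and (5) gives $\dot V\le qF$. If $q\equiv0$, then $F\equiv0$, so $\xi=\zeta$ is constant. This forces $v=v_r$ and $\kappa\xi=I=I^\star$. By LaSalle's principle, this equilibrium of the $(I,v,\xi)$ subsystem is GAS.

Let $\mathcal C^\star$ minimize $J_z(\cdot,I^\star)$, and fix $s_0>0$. By strict convexity and compactness, there are $c>0$ and a compact neighbourhood $\mathcal N\subset(0,\infty)$ of $I^\star$ such that
$$u^\top\nabla_{\mathcal C}J_z(\mathcal C^\star+su,I)\ge c$$
for $s=s_0$, all unit vectors $u$ and all $I\in\mathcal N$. Convexity extends this to all $s\ge s_0$.

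Thus, while $I\in\mathcal N$, the distance $\|\mathcal C-\mathcal C^\star\|$ decreases whenever it is at least $s_0$, at a rate bounded away from zero on bounded sets. The ball of radius $s_0$ is then forward invariant and is reached in finite time.

Since $\lambda$ is bounded, $\mathcal C$ cannot escape in finite time. Moreover $I(t)\in\mathcal N$ for all large $t$, and for all $t$ if $(I,v,\xi)$ starts close enough to its equilibrium. As $s_0$ is arbitrary, stability and global attraction follow for all solutions. ∎

*Remark (Comparison with [1]).* Every cost and load of [1, Theorem 2] is covered, and so are costs such as $\sum_k\cosh i_k$ that violate F2. If the input constraint is dropped, the proof works for any $\varepsilon>0$ and does not need $v_r<\min_kE_k$.

### B. Control design with uncertain converters

**Assumption 3.** Bounds are known such that, for every $k$,
$$0<L_k\le\bar L_k,\qquad0\le r_k\le\bar r_k,\qquad v_r<E_k^-\le E_k\le E_k^+.$$

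#### 1) Control law

Consider
$$
\begin{aligned}
\dot\xi&=v_r-v,\\
\sigma_k&=\eta_k+b_k(a_k\xi-i_k),\qquad d_k=\operatorname{sat}\sigma_k,\\
\dot\eta_k&=\gamma_k\big[d_k-\sigma_k+b_k(h_k(\xi)-i_k)\big].
\end{aligned}\tag{9}
$$
The maps $h_k$ are $\kappa$-Lipschitz. With $\rho_k:=E_k^-/E_k^+$, the gains are positive and satisfy
$$
a_k\le\frac{\sqrt{\rho_k}}{3\bar L_k},\qquad b_k\ge\frac{2\bar r_k}{E_k^-},\qquad\gamma_k=2a_kb_kE_k^+,\qquad\kappa\le\min_k\frac{\rho_ka_k}{20}. \tag{10}
$$
Such gains exist whatever the bounds in Assumption 3.

The term $d_k-\sigma_k$ is the usual back-calculation anti-windup [16]. Its use to reach an optimum under constraints that are not explicitly known appears in [12]. As in [15], load independence will come from a dissipation inequality at the terminals of each converter. The difficulty is to prove one that holds through saturation, for a nonlinear reference $h_k(\xi)$ that may not be deliverable.

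#### 2) Dissipation in one converter

We drop the index $k$. Define the following functions of a real variable $s$:
$$\hat d:=\frac{v_r+r\hat h}{E},\qquad\hat\sigma:=\hat d+b(h-\hat h),\qquad\hat\eta(s):=\hat d(s)+b\big(h(s)-as\big).$$
We have $\hat d\in[0,1]$, with $\hat d=1$ where $h>\hat h$ and $\hat d=0$ where $h<\hat h$. Hence $\operatorname{sat}\hat\sigma=\hat d$.

Since $L\kappa\le1/60$, Lemma 1 applies with $F=Ed-ri-v_r$. Put
$$w:=\eta-\hat\eta(\zeta).$$
Then $(\xi,i,\eta)\mapsto(\xi,q,w)$ is a bi-Lipschitz bijection.

**Proposition 1.** Under Assumption 3 and (10), there are a locally Lipschitz function $S$ and a continuous function $D\ge0$ of $(\xi,q,w)$ with the following properties.

(i) $S$ vanishes at $q=w=0$, and is bounded below by a continuous, positive definite, radially unbounded function of $(q,w)$.

(ii) $D=0$ only if $q=w=0$. If $q=w=0$, then $F=0$ and $\dot\eta=0$.

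(iii) For every continuous bus voltage $v(\cdot)$,
$$
\dot S\le\big(i-\hat h(\xi)\big)(v_r-v)-D. \tag{11}
$$

*Proof.* Below, $\hat d$ and $\hat\sigma$ are evaluated at $\zeta$.

*Step 1: error equations.* Set
$$\beta:=b(1-aL),\qquad\theta:=\frac r{E\beta},\qquad B:=\frac{Eab}\gamma=\frac E{2E^+},$$
$$y:=-\beta q,\qquad N:=\hat\sigma+w=\eta+b\big(a\zeta-\hat h(\zeta)\big).$$
From $\xi=\zeta+Lq$ and $i=\hat h(\zeta)+q$ we get $\sigma=N+y$. Introduce the increments
$$p:=\operatorname{sat}N-\operatorname{sat}\hat\sigma,\qquad g:=\operatorname{sat}\sigma-\operatorname{sat}N,\qquad f:=p+g=d-\hat d.$$
Then $F=Ef-rq=E(f+\theta y)$.

There are $c_0,c_2\in[-\kappa,\kappa]$, depending on time, such that $h(\xi)-h(\zeta)=c_0Lq$ and $\frac d{dt}h(\zeta)=c_2\dot\zeta$. Put
$$\delta:=\frac{(a-c_0)L}{1-aL},\qquad\nu:=\frac1{1-Lc_1}.$$
The last line of (9) reads $\dot\eta=\gamma[d-\eta+b(h(\xi)-a\xi)]$. Together with (4), this gives
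$$
\begin{aligned}
\dot\eta&=\gamma(f-w+\delta y),&\dot\zeta&=-\nu E(f+\theta y),\\
\dot N&=\dot\eta+b(a-c_1)\dot\zeta,\qquad&\dot w&=\dot\eta+\Big(b(a-c_2)-\frac rEc_1\Big)\dot\zeta .
\end{aligned}\tag{12}
$$
In particular, $q=w=0$ implies $F=\dot\eta=0$.

*Step 2: storage function.* Define
$$\Psi:=\int_{\hat\sigma}^{N}(\operatorname{sat}s-\hat d)\,ds\ge0,\qquad U:=\frac E{\beta\gamma}\Big(\Psi+\frac{\theta B}2w^2\Big),\qquad S:=P+U.$$
The term $\Psi$ is a shifted storage of the kind used in [17], but its base point moves with $\zeta$.

If $r>0$, then $\theta>0$ and (i) follows from (5). If $r=0$, then $\hat\sigma=v_r/E$ is a constant in $(0,1)$. So $\Psi$ is a positive definite, radially unbounded function of $w$, and (i) holds again.

Differentiation gives $\dot\Psi=p\dot N-w(r/E)c_1\dot\zeta$. Substituting (12) and using $r/E=\theta\beta$, we obtain
$$\frac\beta E\dot U=(p+\theta Bw)(f-w+\delta y)-(B_1p+\theta B_2w)(f+\theta y),$$
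where
$$B_1:=\nu B\Big(1-\frac{c_1}a\Big),\qquad B_2:=\nu B^2\Big[1-\frac{c_2}a-\Big(\frac r{Eb}+\frac{1-aL}B\Big)\frac{c_1}a\Big].$$
Since $(\beta/E)qF=-y(f+\theta y)$, it follows that
$$
\frac\beta E\big(qF+\dot U\big)=X_1+\theta X_2, \tag{13}
$$
with
$$
\begin{aligned}
X_1&:=-yf+p(f-w+\delta y)-B_1pf,\\
X_2&:=-y^2-B_1py+Bw(f-w+\delta y)-B_2w(f+\theta y).
\end{aligned}
$$

*Step 3: ranges of the coefficients.* Assumption 3 and (10) give
$$\frac\rho2\le B\le\frac12,\qquad\frac{|c_j|}a\le\frac B{10}\le\frac1{20},\qquad aL\le\frac{\sqrt\rho}3,\qquad\frac r{Eb}\le\frac12,\qquad\frac{60}{61}\le\nu\le\frac{60}{59}.$$
Hence $0\le\delta\le0.525\sqrt\rho$, and the bracket in $B_2$ differs from 1 by at most $0.175$. Therefore
$$
\begin{gathered}
0\le\theta\le\tfrac34,\qquad0\le\delta\le\min\{0.6,\ 0.8\sqrt B\},\\
0.9B\le B_1\le1.1B,\qquad0.8B^2\le B_2\le1.2B^2 .
\end{gathered}\tag{14}
$$

*Step 4: estimate of $X_1$.* The saturation is nondecreasing and 1-Lipschitz, so
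$$
p=t_1w,\qquad g=t_2y\qquad\text{for some }t_1,t_2\in[0,1]. \tag{15}
$$
In particular, $p(w-p)\ge0$ and $yg\ge g^2$. We also need an inequality linking the three points $\hat\sigma$, $N$ and $\sigma$:
$$
yf\ge fg-p(w-p). \tag{16}
$$
To prove it, let $n(s):=s-\operatorname{sat}s$. Then $n(s)(\operatorname{sat}s-u)\ge0$ for all $u\in[0,1]$. Since $y=g+n(\sigma)-n(N)$ and $w=p+n(N)-n(\hat\sigma)$,
$$
\begin{aligned}
yf-fg+p(w-p)={}&n(\sigma)(\operatorname{sat}\sigma-\operatorname{sat}\hat\sigma)+n(N)(\operatorname{sat}N-\operatorname{sat}\sigma)\\
&+n(\hat\sigma)(\operatorname{sat}\hat\sigma-\operatorname{sat}N).
\end{aligned}
$$
Each term on the right is nonnegative, which proves (16). This is an instance of the cyclic monotonicity of the normal cone.

Now write
$$X_1=-(1-\delta)yf-\delta yg+pg-p(w-p)-B_1p(p+g).$$
Using (16), $yg\ge g^2$ and $0\le\delta\le1$, we get
$$X_1\le-g^2+(\delta-B_1)pg-B_1p^2-\delta p(w-p).$$
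By (14) and $B\le1/2$, both $\delta$ and $B_1$ lie in $[0,0.8\sqrt B]$. The cross term is thus at most $0.4(g^2+Bp^2)$, and
$$
X_1\le-\tfrac12(g^2+Bp^2). \tag{17}
$$

*Step 5: estimate of $X_2$.* By (15),
$$X_2=-y^2-\big[(1-t_1)B+t_1B_2\big]w^2+K\,wy,$$
where
$$K:=-B_1t_1+(B-B_2)t_2+B\delta-B_2\theta .$$
Since $B_2\le0.6B$, the bracket is at least $B_2\ge0.8B^2$. Moreover,
$$-1.55B\le-(B_1+B_2\theta)\le K\le B(1+\delta)\le1.6B.$$
With $1.6B|wy|\le\frac9{10}y^2+\frac{32}{45}B^2w^2$, this yields
$$
X_2\le-\tfrac1{12}(y^2+B^2w^2). \tag{18}
$$

*Step 6: conclusion.* Relations (5), (13), (17) and (18) give (11) with
$$D:=\frac E\beta\Big[\frac{g^2+Bp^2}2+\theta\,\frac{y^2+B^2w^2}{12}\Big].$$
Suppose $D=0$. If $r>0$, then $y=w=0$ directly. If $r=0$, then $p=g=0$, so $\operatorname{sat}\sigma=\operatorname{sat}N=\hat\sigma\in(0,1)$. This forces $\sigma=N=\hat\sigma$, that is, $y=w=0$. Hence (ii) holds. ∎

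#### 3) Solution of Problem 1

**Theorem 2.** Let the gains satisfy (10) and let $h$ be the map of Lemma 2. Then controller (9) solves Problem 1 for every $C>0$ and for all $L$, $r$, $E$ and $\ell$ such that Assumptions 1, 2 and 3 hold.

The closed-loop equilibrium is unique in case (G). In case (S), it is unique if some $i_k^\star$ is interior to $\mathcal A_k\cap\mathcal I_k$ and $J_k$ is differentiable there.

*Proof.* The closed-loop vector field is locally Lipschitz, and $d\in[0,1]^m$ by construction. Use the global coordinates $(v,\xi,q,w)$, with $q,w\in\mathbb R^m$. Fix $\xi^\star\in\mathcal Z$ and define
$$
V:=\frac C2(v-v_r)^2+\int_{\xi^\star}^\xi\big(\hat H(s)-I^\star\big)\,ds+\sum_kS_k . \tag{19}
$$
By Lemma 2(i) and Proposition 1(i), $V$ is nonnegative and radially unbounded. Its zero set is the compact set
$$\mathcal E:=\{v=v_r,\ \xi\in\mathcal Z,\ q=w=0\}.$$
On $\mathcal E$ we have $i=\hat h(\xi)=i^\star$ by Lemma 2(ii). Every point of $\mathcal E$ is an equilibrium by Proposition 1(ii).

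Put $e:=v-v_r$. Summing (11) over the converters gives
$$
\begin{aligned}
\dot V&\le e\big(I-\ell(v)\big)-e\big(\hat H(\xi)-I^\star\big)-e\big(I-\hat H(\xi)\big)-\sum_kD_k\\
&=-e\big(\ell(v)-I^\star\big)-\sum_kD_k\ \le\ -\sum_kD_k .
\end{aligned}
$$
As $V$ is locally Lipschitz, this inequality can be integrated along solutions. Hence all solutions are bounded and $\mathcal E$ is stable.

The limit set of any solution is invariant, and $V$ is constant on it. Along a solution in that set, every $D_k$ therefore vanishes, so $q=w=0$ and every $F_k=0$. By (4), $\xi=\zeta_k$ is constant, which gives $v\equiv v_r$. The capacitor equation then gives $\hat H(\xi)=I=I^\star$. The limit set thus lies in $\mathcal E$.

So $\mathcal E$ is GAS and contains all equilibria. The uniqueness statements follow from Lemma 2. ∎

*Remark (Implementation).* Unlike the gradient law of [1], controller (9) evaluates the optimal locus. This needs no information on the circuit or the load, and can be done offline. In case (S), it amounts to solving the scalar monotone equation $\mathbf 1^\top j(\omega)=\kappa\xi$.

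*Remark (Size of the gains).* The bench of [1] has 24 V sources and inductances below 3 mH. For $\bar L=3$ mH, $E\in[20,25]$ V and $\bar r=0.5\ \Omega$, rule (10) allows $a=99$, $b=0.05$, $\gamma=247.5$ and $\kappa=3.9$ in SI units. With (6), $\kappa$ plays the role of the integral gain $k_i$ of [1], which is 10 in the experiments reported there.

## V. Discussion of robustness

### A. Load steps

Controller (9) does not decouple the voltage exactly from the current distribution. It does, however, give a voltage bound that involves neither the cost nor the converter parameters.

In case (S), suppose that the load current at $v_r$ changes from $I_0\in\mathcal A$ to $I^\star$, and that $o(I_0)$ and $o(I^\star)$ lie in $\prod_k\mathcal I_k$. Let the system start at the former equilibrium, with $\xi=I_0/\kappa$. By monotonicity of $o$, we have $\hat H(\xi)=\kappa\xi$ between $I_0/\kappa$ and $I^\star/\kappa$. The initial value of (19) is then $(I^\star-I_0)^2/(2\kappa)$. Since $V$ does not increase,
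$$|v(t)-v_r|\le\frac{|I^\star-I_0|}{\sqrt{\kappa C}}\qquad\text{for all }t\ge0,$$
even if duty cycles saturate during the transient.

### B. Necessity of a bound on the inductance

Take $m=1$, $r=0$, $\ell(v)=Gv$ and $h(\xi)=\kappa\xi$. The closed loop of Theorem 2 is then affine near its unique equilibrium, so its Jacobian is Hurwitz for all $L\le\bar L$ and all $C>0$. This cannot be achieved for all $L$.

**Proposition 2.** Let $m=1$, $r=0$ and $\ell(v)=Gv$. No finite-dimensional controller $\dot z=\alpha(z,i,v)$, $d=\phi(z,i,v)$ has the following property for all $L,C>0$ and all $(E,G)$ in a nonempty open set: the closed loop has a unique equilibrium, at which $v=v_r$, near which $\alpha$ and $\phi$ are $C^1$, and whose Jacobian is Hurwitz.

*Proof.* Suppose that such a controller exists. The equilibrium equations do not involve $L$ or $C$. By the implicit function theorem and uniqueness, the equilibrium is a $C^1$ function of $(E,G)$, with $i=Gv_r$ and $d=v_r/E$.

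Fix $(E,G)$. Let $M(s):=\det(s\,\mathrm{Id}-\alpha_z)$, and let $N_i/M$ and $N_v/M$ be the transfer functions of the linearized controller from $i$ and $v$ to $d$.

Differentiating the equilibrium in $E$ gives $\alpha_z\,\partial_Ez=0$ and $\phi_z\,\partial_Ez\ne0$. Thus $\alpha_z$ is singular, and $M(s)=cs^n+O(s^{n+1})$ with $c\ne0$ and $n\ge1$.

Differentiating in $G$ shows that $(\partial_Gz,v_r)$ lies in the kernel of
$$\begin{bmatrix}-\alpha_z&-\alpha_i\\ \phi_z&\phi_i\end{bmatrix}.$$
The determinant of this matrix is $N_i(0)$, so $N_i(0)=0$.

Up to the factor $LC$, the closed-loop characteristic polynomial is
$$\chi(s)=M(s)\big[Ls(Cs+G)+1\big]-EN_i(s)(Cs+G)-EN_v(s).$$
The value $\chi(0)=-EN_v(0)$ is nonzero and independent of $L$ and $C$. Take $C=\epsilon^{-3/2}$ and $L=\epsilon^{-n-1/2}$. As $\epsilon\to0$, the polynomial $s\mapsto\chi(\epsilon s)$ converges locally uniformly to $cs^{n+2}+\chi(0)$.

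Since $n+2\ge3$, this limit has a root with positive real part. By Rouché's theorem, so does $\chi$ for small $\epsilon$, a contradiction. ∎

## VI. Conclusion

For the costs of Assumption 2 and loads passive about the reference, exact regulation and optimal current sharing can be made globally stable despite saturation and arbitrarily wide bounded uncertainty on the converters. The proof replaces the Casimir decomposition by a dissipation inequality for each saturated converter. For known lossless converters, the decomposition itself can be kept under the input constraints, without growth conditions on the cost.

The results concern the averaged model and have not been tested experimentally. The constants in (10) have not been optimized. Constant power loads, transient current limits, and nonseparable costs whose optimal locus leaves the deliverable set are not covered.
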